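# Exact Likelihood Thresholds for Low-Rank Matrix-Variate Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-decomposition-based matrix factor model (RaDFaM) generates $p\times q$ matrices that have rank $l$ and a separable covariance. We ask how many such matrices are needed before the Gaussian maximum likelihood estimator (MLE) of an unrestricted separable covariance exists. Known thresholds concern data of full rank. For $T\ge3$ observations with known zero mean and jointly continuous basis vectors, we determine when the likelihood is bounded, when the MLE exists, and when it is unique, for all $p\ge q>l$. A unique MLE exists almost surely if $T\ge p/l+1$, and none exists if $T<p/l$. The one remaining sample size is decided by an explicit curve with infinitely many linear pieces and jumps, generated by a binary tree of integer vectors. In contrast to the full-rank case, for every $T\ge3$ there are sizes at which the likelihood is almost surely bounded but has no maximizer.

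## 1 Introduction

Matrix-valued observations are often few relative to their dimensions. A separable covariance is attractive in this situation, because a handful of full-rank matrices can suffice to estimate it. In this paper, we find what replaces that handful when each observation has low rank.

### 1.1 Rank Decomposition and Separable Covariance

In its hierarchical form, the RaDFaM of Zhang et al. (2022) describes observations $X_t\in\mathbb R^{p\times q}$, $t=1,\dots,T$, by

$$X_t=U_tV_t^\top=\sum_{i=1}^lU_{t,i}V_{t,i}^\top,\qquad U_{t,i}=RA_{t,i}+\xi_{t,i},\qquad V_{t,i}=CB_{t,i}+\eta_{t,i}.\tag{1}$$

Here $R$ and $C$ are loading matrices with $k_1$ and $k_2$ columns. Under zero-mean and uncorrelatedness conditions, those authors show that $\operatorname{cov}\{\operatorname{vec}(X_t)\}$ is proportional to $\Sigma_C\otimes\Sigma_R$. They recover the loadings from moment estimators of the two factors.

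The other standard estimator of a separable covariance (Dutilleul, 1999) maximizes

$$\Lambda(\Sigma_R,\Sigma_C)=-Tq\log\det\Sigma_R-Tp\log\det\Sigma_C-\sum_{t=1}^T\operatorname{tr}(\Sigma_R^{-1}X_t\Sigma_C^{-1}X_t^\top)$$

over all positive definite pairs. We call a maximizing product $\Sigma_C\otimes\Sigma_R$ an MLE, although $\Lambda$ is a quasi-likelihood under (1).

When $l<\min(p,q)$, the data lie in a Lebesgue null set, so the almost-sure existence theory for this estimator does not apply. For which $(p,q,l,T)$ does the MLE exist?

### 1.2 Tensor Subspace and Exact Reconstruction

The question also concerns the subspace that RaDFaM uses for reconstruction. The known criterion for boundedness (Drton et al., 2021; Améndola et al., 2021) can be restated as follows.

**Proposition 1.** *The function $\Lambda$ is unbounded above if and only if there are real matrices $R$ and $C$ of full column ranks $k_1,k_2\ge0$, with $k_1/p+k_2/q<1$, such that every observation has the form*

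$$X_t=RZ_tC^\top+RE_t^\top+F_tC^\top .$$

Below the threshold found here, every sample of rank $l$ therefore has a perfect RaDFaM reconstruction of this size, whether or not any common factors are present.

### 1.3 Related Work and Organization

For full-rank data, the bounds of Soloveychik and Trushin (2016), Drton et al. (2021) and Améndola et al. (2021) were completed by Derksen and Makam (2021), whose exact thresholds are close to $p/q+q/p$. Derksen and Makam also proved the conjecture of Drton et al. that almost sure boundedness implies almost sure existence. Derksen et al. (2022) treated tensors.

When $p=Tl$, our problem reduces to one about $T$ subspaces of $\mathbb R^q$. Boundedness then corresponds to the existence of tight fusion frames, settled by Casazza et al. (2011); see also Bownik et al. (2015). Thus the two edges $l=q$ and $l=p/T$ are understood. We solve the region between them.

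We use the likelihood–stability correspondence of Améndola et al. and, following Derksen and Makam, the quiver theory of Kac (1982), Schofield (1992) and King (1994). General recursions (Schofield, 1992; Reineke, 2003) can decide semistability for any single size, whereas we describe all sizes explicitly. Our curve is an analogue of the curve of Drézet and Le Potier (1985) for vector bundles on the projective plane. We borrow their use of exceptional objects and generic Harder–Narasimhan filtrations, as well as the idea of mutation (Gorodentsev and Rudakov, 1987).

Section 2 constructs the curve, and Section 3 states the main theorems. Section 4 gives examples, and Section 5 discusses extensions. All proofs are in the supplementary material at the end.

## 2 The Threshold Curve

Fix $T\ge3$. The curve lies in the plane of the *slope* $x=p/q$ and the *level* $y=l/q$. We introduce a bilinear form in Subsection 2.1, a tree of points in Subsection 2.2, and the curve in Subsection 2.3.

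### 2.1 A Bilinear Form

For $d=(p,q,l)$ and $d'=(p',q',l')$, put

$$\langle d,d'\rangle=pp'+qq'-Tqp'+T(q-l)(p'-l'),\tag{2}$$

$$Q(d)=\langle d,d\rangle=p^2+q^2-Tl(p+q-l).$$

Thus $Q(d)$ is the dimension of the row and column transformations minus the dimension of the data. We identify a *point* $c=(x,y)$ with the vector $(x,1,y)$, so that

$$\langle c,c'\rangle=1-x'(T-x)+T(1-y)(x'-y').\tag{3}$$

Let $\mathcal D=\{(x,y):x>0,\ x/T\le y\le\min(1,x)\}$. For a point $e=(x_e,y_e)$ with $y_e<1\le x_e$, the equations $\langle e,c\rangle=0$ and $\langle c,e\rangle=0$ define, respectively, the lines

$$L_e^+(x)=x-\frac{x(T-x_e)-1}{T(1-y_e)},\qquad L_e^-(x)=1-\frac{x_e(T-x)-1}{T(x_e-y_e)}.\tag{4}$$

### 2.2 Exceptional Points

Let $\varphi(s)=T/(T-s)$. On the base line $y=x/T$,

$$\langle(s,s/T),(s',s'/T)\rangle=1-s'/\varphi(s).\tag{5}$$

The *seeds* are the points $(s,s/T)$ with the following slopes.

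- For $T=3$, the slopes are $1$, $3/2$ and $2$.
- For $T\ge4$, they are $\varphi^n(1)$ and $\varphi^{-n}(T-1)$, $n\ge0$. These sequences increase to $x_-$ and decrease to $x_+$, where $x_\pm=(T\pm\sqrt{T^2-4T})/2$ are the fixed points of $\varphi$.

For $T\ge4$, we call the slopes in $[x_-,x_+]$ *central*.

Two points $e,f\in\mathcal D$ form a *pair* if

$$1\le x_e<x_f\le T-1,\qquad y_e,y_f<1,\qquad Q(e),Q(f)>0,\qquad\langle e,f\rangle=0.$$

By (5), consecutive seeds form a pair. The *child* of a pair is the intersection $g$ of the lines $L_e^+$ and $L_f^-$. Starting from consecutive seeds, we split $(e,f)$ into $(e,g)$ and $(g,f)$ and repeat indefinitely. The seeds and all their descendants are called *exceptional*, as are their slopes.

**Proposition 2.** *Every pair has a unique child $g$. It satisfies $x_e<x_g<x_f$, and both $(e,g)$ and $(g,f)$ are pairs. Every exceptional point is proportional to an integer vector $r$ with $Q(r)\in\{1,T\}$.*

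### 2.3 Computation of the Curve

**Algorithm 1** (the threshold $h$).

1. Input a rational $x\in[1,T-1]$. If $x$ is a seed slope or is central, return $h(x)=x/T$. Otherwise take the consecutive seeds with $x_e<x<x_f$.
2. Compute the child $g$ of $(e,f)$. If $x=x_g$, return $h(x)=y_g$.
3. Put $y=\max\{L_e^+(x),L_f^-(x)\}$. If $Q(x,y)<0$, return $h(x)=y$.
4. Replace $f$ by $g$ if $x<x_g$, and $e$ by $g$ otherwise. Go to Step 2.

At an exceptional slope, we also define $h^+(x_e)=L_e^+(x_e)$.

**Proposition 3.** *Algorithm 1 always stops. It stops at Step 3 exactly when $x$ is neither exceptional nor central. Moreover,*

$$x/T\le h(x)\le x/(T-1),\qquad h(x_e)<h^+(x_e)\le x_e/(T-1).$$

*Within $[1,T-1]$, the function $h$ equals $L_e^-$ just to the left of each exceptional slope $x_e$ and $L_e^+$ just to its right. Both lines pass strictly above $e$.*

Each exceptional slope is thus an isolated downward spike of the curve. There are infinitely many such spikes between any two consecutive seeds.

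## 3 Existence and Uniqueness

### 3.1 Assumptions

**Assumption 1.** *Dimensions: $T\ge3$ and $p\ge q\ge l\ge1$.*

The ordering of $p$ and $q$ is achieved by transposition. The restriction on $T$ excludes little: for $T\le2$ and $l<q$, the last step of Appendix C shows that $\Lambda$ is unbounded unless $T=2$ and $p=q$.

**Assumption 2.** *Continuity: $X_t=U_tV_t^\top$, where the matrices $U_t\in\mathbb R^{p\times l}$ and $V_t\in\mathbb R^{q\times l}$, $t=1,\dots,T$, have a joint Lebesgue density.*

Assumption 2 holds in model (1) whenever the idiosyncratic errors have a joint density given the factors. It allows temporal dependence and requires no moments.

### 3.2 Main Results

Throughout this subsection, $x=p/q$ and $y=l/q$. We begin with boundedness.

**Theorem 1.** *Suppose that Assumptions 1–2 hold.*

1. *If $x\le T-1$ and $y\ge h(x)$, then $\Lambda$ is almost surely bounded above.*
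2. *If $x\le T-1$ and $y<h(x)$, or if $x>T-1$ and $l<q$, then $\Lambda$ is unbounded above for every sample of matrices of rank at most $l$.*

The only omitted case, $x>T-1$ with $l=q$, has full rank and is covered by Derksen and Makam (2021). We next determine whether the supremum is attained.

**Theorem 2.** *Suppose that Assumptions 1–2 hold, $x\le T-1$ and $y\ge h(x)$. The following statements hold almost surely.*

1. *If $x$ is not exceptional, the MLE exists and is unique, except possibly in the family in part 3.*
2. *If $x$ is exceptional, there are three cases.*
   - *(a) If $y\ge h^+(x)$, the MLE exists and is unique.*
   - *(b) If $h(x)<y<h^+(x)$, no MLE exists when $x>1$. When $x=1$, an MLE exists but is not unique.*
   - *(c) If $y=h(x)$, an MLE exists. It is unique if and only if $Q(p,q,l)=1$.*
3. *If $T=4$ and $(p,q)=(4l,2l)$, an MLE exists. It is unique for $l=1$ and not unique for $l\ge3$.*

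In the remaining size, $T=4$ and $(p,q,l)=(8,4,2)$, the proof shows that uniqueness and non-uniqueness each occur on a nonempty open set of data.

**Corollary 1.** *Suppose that Assumptions 1–2 hold. If $T\ge p/l+1$, the MLE almost surely exists and is unique. If $T<p/l$, then $\Lambda$ is unbounded. If $(p,q,l)=(T^2-1,T+1,T)$, then $\Lambda$ is almost surely bounded above and has no maximizer.*

Only the sample size $T=\lceil p/l\rceil$ therefore requires the curve. The last statement shows that the implication from boundedness to existence, which holds at full rank, can fail when the rank drops by just one.

## 4 Numerical Illustration

All values in this section are exact, and $T=3$. Written as integer vectors $(p,q,l)$, the first exceptional points are as follows.

| Generation | Exceptional points |
|---|---|
| 0 | $(3,3,1)$, $(3,2,1)$, $(6,3,2)$ |
| 1 | $(8,6,3)$, $(11,6,4)$ |
| 2 | $(21,16,8)$, $(45,33,17)$, $(60,33,22)$, $(30,16,11)$ |

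The next table applies Theorems 1–2 with $q=24$.

| $p$ | 43 | 44 | 45 | 46 | 47 | 48 |
|---|---|---|---|---|---|---|
| $q\,h(p/q)$ | 16 | 16 | 16.5 | 17 | 17.5 | 16 |
| $l=16$ | unique | multiple | unbounded | unbounded | unbounded | multiple |
| $l=17$ | unique | unique | unique | unique | unbounded | not attained |
| $l=18$ | unique | unique | unique | unique | unique | not attained |

In every cell $Tl\ge p$, so both $\sum_tX_tX_t^\top$ and $\sum_tX_t^\top X_t$ are almost surely nonsingular. All four outcomes nevertheless occur, and boundedness is not monotone in $p$.

## 5 Discussion and Future Work

Our results concern whether the estimator is defined, and they do not address its accuracy near the threshold. Two extensions remain open. The first is to unequal ranks: for $1\le p/q\le T-1$, our proof shows that boundedness requires an average rank of at least $q\,h(p/q)$, but we establish sufficiency only for equal ranks. The second is to the tensor model proposed by Zhang et al. (2022), in which each observation has low CP rank.

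## Supplementary Material

Appendix A collects the cited results and proves Proposition 1. Appendix B proves Propositions 2–3. Appendices C and D prove Theorems 1 and 2.

### Appendix A: Preliminaries

We work over $\mathbb C$ unless stated otherwise. A *tuple* consists of linear maps $X_1,\dots,X_T:\mathcal V\to\mathcal W$. Its slope is $\dim\mathcal W/\dim\mathcal V\in[0,\infty]$, and its level is its average rank divided by $\dim\mathcal V$. A *subtuple* is a pair of subspaces with $X_t\mathcal V'\subset\mathcal W'$ for all $t$.

A tuple is *semistable* if no nonzero subtuple has smaller slope. It is *stable* if every proper nonzero subtuple has larger slope, and *polystable* if it is a direct sum of stable tuples of equal slope. We use the following standard properties (King, 1994; Reineke, 2003).

- Semistability and stability are Zariski open, and polystability is constructible.
- Semistable tuples of a given slope form an abelian category whose simple objects are the stable tuples.
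- There is no nonzero homomorphism from a semistable tuple to a semistable tuple of larger slope.
- Every tuple has a unique Harder–Narasimhan filtration, whose successive quotients are semistable with strictly increasing slopes.

**(F1)** (Améndola et al., 2021; King, 1994; Derksen and Makam, 2021, Sections 2 and 4.) For real data, $\Lambda$ is bounded above if and only if the complexified tuple is semistable. An MLE exists if and only if that tuple is polystable.

A *representation* consists of maps $\mathcal V\to\mathcal M_t\to\mathcal W$, $t=1,\dots,T$. Its dimension is $a=(p,q,l_1,\dots,l_T)$, where $p=\dim\mathcal W$, $q=\dim\mathcal V$ and $l_t=\dim\mathcal M_t$. We write $(p,q,l)$ when all $l_t$ equal $l$.

Taking $\mathcal M_t=\operatorname{im}X_t$ identifies tuples with the representations whose first maps are onto and whose second maps are injective. This identification preserves homomorphisms and direct summands.

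A property is *general* if it holds on a nonempty Zariski open set of representations of the given dimension. Under Assumption 2, general properties hold almost surely.

The Euler form of these representations is

$$\langle a,a'\rangle=pp'+qq'+\sum_t(l_tl_t'-ql_t'-l_tp')=\langle\bar a,\bar a'\rangle+\sum_t(l_t-\bar l)(l'_t-\bar l'),\tag{A.1}$$

where $\bar l$ is the average of the $l_t$, $\bar a=(p,q,\bar l)$, and $\langle\bar a,\bar a'\rangle$ is given by (2). The point of $a$ means the point of $\bar a$.

**(F2)** For representations $A,B$ of dimensions $a,b$, we have $\dim\operatorname{Hom}(A,B)-\dim\operatorname{Ext}(A,B)=\langle a,b\rangle$. If $\operatorname{Ext}(A,A)=0$, the isomorphism class of $A$ is Zariski open.

**(F3)** (Schofield, 1992, Section 3.) The following are equivalent:

- a general representation of dimension $a+b$ has a subrepresentation of dimension $a$;
- every representation of dimension $a+b$ has one;
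- $\operatorname{Ext}(A,B)=0$ for some $A,B$ of dimensions $a,b$.

We then write $a\hookrightarrow a+b$. It follows that $\langle a,b\rangle\ge0$ and that $Na\hookrightarrow N(a+b)$ for all $N\ge1$.

**(F4)** (Kac, 1982; Schofield, 1992, Theorem 6.1.) A general representation of dimension $d$ is a direct sum of indecomposables $S_1,\dots,S_m$ of fixed dimensions $s_1,\dots,s_m$. These summands are themselves general, and $\operatorname{Ext}(S_i,S_j)=0$ for $i\ne j$. Moreover, $\langle a,s_i\rangle>\langle s_i,a\rangle$ whenever $a\hookrightarrow s_i$ and $a\ne0,s_i$.

**Proof of Proposition 1.** The stated form of $X_t$ is equivalent to $X_t\operatorname{span}(C)^\perp\subset\operatorname{span}(R)$. This describes a subtuple of slope $k_1/(q-k_2)$, which is less than $p/q$ exactly when $k_1/p+k_2/q<1$. Conversely, if the data are not semistable, the first step of their Harder–Narasimhan filtration is a subtuple of smaller slope. It is real by uniqueness. Now apply (F1). ∎

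**Lemma 1.** *If an MLE exists, it is unique if and only if the data are not a direct sum of two nonzero real tuples.*

*Proof.* Suppose that the data split. Both summands have slope $p/q$, by semistability. Let $A$ on $\mathcal W$ and $B$ on $\mathcal V$ multiply the first summand by $\lambda$ and fix the second. The substitution

$$(\Sigma_R,\Sigma_C)\mapsto(A\Sigma_RA^\top,\ B^{-\top}\Sigma_CB^{-1})$$

preserves $\Lambda$. The resulting Kronecker products are unbounded as $\lambda\to\infty$, so the MLE is not unique.

Conversely, suppose that there are two MLEs. After real changes of basis they are $(I,I)$ and $(\operatorname{diag}(e^{a_i}),\operatorname{diag}(e^{b_j}))$. Along the path with exponents $sa_i$ and $sb_j$, the function $\Lambda$ is a linear function of $s$ minus $\sum_{t,i,j}X_{t,ij}^2e^{-s(a_i+b_j)}$. It is concave with two maximizers, so $X_{t,ij}=0$ unless $a_i+b_j=0$. Since the MLEs differ, not all $a_i+b_j$ vanish. Grouping rows by $a_i$ and columns by $-b_j$ splits the data. ∎

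### Appendix B: Proofs of Propositions 2 and 3

On $\mathcal D$, the form (3) is nonincreasing in both levels. It is strictly decreasing in $y$ if $y'<x'$, and in $y'$ if $y<1$. Direct expansion gives

$$\langle c,c'\rangle-Q(c)=-(x'-x)(Ty-x)-T(1-y)(y'-y),\tag{B.1}$$

$$\langle c,c'\rangle-Q(c')=-(x'-x)x'+T(x'-y')(y'-y),\tag{B.2}$$

$$\langle c,c'\rangle-\langle c',c\rangle=T(x-1)(y'-y)\quad\text{when }x=x'.\tag{B.3}$$

Using (B.1) if $y'>y$ and (B.2) otherwise, we obtain

$$\langle c,c'\rangle<\max\{Q(c),Q(c')\}\qquad\text{for }c,c'\in\mathcal D\text{ with }x<x'.\tag{B.4}$$

**Proof of Proposition 2.** The line $L_e^+$ passes through $f$, and it passes strictly above $e$ because $Q(e)>0$. Likewise $L_f^-$ passes through $e$ and strictly above $f$. The lines therefore cross once, at a point $g$ with $x_e<x_g<x_f$ that lies strictly above the segment $[e,f]$. To the left of $g$ the higher line is $L_e^+$, and to the right it is $L_f^-$.

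Since $x_f(T-x_g)>1$, equation (4) gives $y_g<1$. Hence $g\in\mathcal D$. The Gram matrix of $(e,g,f)$ is triangular, and the form (2) has determinant $T$. Thus

$$Q(e)Q(g)Q(f)=T\det(e,g,f)^2>0.$$

It follows that $Q(g)>0$, and that $(e,g)$ and $(g,f)$ are pairs.

Call $r\in\mathbb Z^3$ a *root* if $Q(r)\in\{1,T\}$ and the reflection

$$\sigma_r(v)=v-\frac{\langle r,v\rangle+\langle v,r\rangle}{Q(r)}\,r$$

preserves $\mathbb Z^3$. The coordinate vectors are roots, and reflections in roots map roots to roots. For roots $a,b$,

$$\langle a,b\rangle=0\quad\Longrightarrow\quad\langle b,\sigma_ba\rangle=0=\langle\sigma_ab,a\rangle.\tag{B.5}$$

Reflections in the coordinate vectors show that $(T,T,1)$, $(T,1,1)$ and $(T,0,1)$ are roots. Apply (B.5) forwards from $(0,1,0),(T,T,1)$ and backwards from $(T,1,1),(T,0,1)$. All resulting vectors lie in the plane $p=Tl$. By (5), they represent all the seeds.

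Let $s=(1,0,0)$. Every seed $e$ has $\langle e,s\rangle=0$, so (B.5) shows that the child of consecutive seeds $e,f$ is proportional to $\sigma_fs$. If $g$ is the child of any pair $(e,f)$, the children of $(e,g)$ and $(g,f)$ are proportional to $\sigma_gf$ and $\sigma_ge$, again by (B.5). Induction completes the proof. ∎

**Proof of Proposition 3.** For an exceptional point $e$, let $e^\pm=(x_e,y^\pm)$ with $y^\pm=L_e^\pm(x_e)$. We have $y^\pm>y_e$ because $Q(e)>0$. Since $x_e(T-x_e)-1\ge T-2>0$, equation (4) gives $y^+<x_e$ and $y^-<1$. Therefore

$$Q(e^+)=T(x_e-y^+)(y_e-y^+)<0,\qquad Q(e^-)=T(1-y^-)(y_e-y^-)<0.\tag{B.6}$$

Let $x=p/q$ be neither exceptional nor central, and run the algorithm with Step 3 omitted. This gives an infinite nested sequence of pairs $(e_n,f_n)$. The numbers

$$h_n=\max\{L^+_{e_n}(x),L^-_{f_n}(x)\}$$

are nondecreasing, because each step keeps the endpoint that attains the maximum.

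*One endpoint is eventually constant.* For a pair $(e,f)$ in the sequence, (B.1) and (B.2) give

$$(x_f-x_e)x_f\le Q(f)+\frac{x_f-y_f}{1-y_e}\,Q(e).$$

Also $T(1-y_e)(x_f-y_f)=x_f(T-x_e)-1\ge1$, so the fraction is at most $T^3$. Let $q_e,q_f>0$ be the middle coordinates of roots representing $e,f$, and put $\mu=\min(q_e,q_f)$. Then $Q(e),Q(f)\le T/\mu^2$, and

$$\frac1{q\mu}\le x_f-x_e\le\frac{2T^4}{\mu^2}.$$

The left inequality holds because $x$ lies strictly between the endpoints. Thus $\mu\le2T^4q$. Only finitely many fractions in $[1,T-1]$ have such a denominator, and a discarded endpoint never returns. This proves the claim.

*The test in Step 3 is eventually met.* Suppose that $e_n=e$ for large $n$. The other case is the same, with $L_f^-$ and $f^-$ in place of $L_e^+$ and $e^+$. For large $n$ we have $h_n=L_e^+(x)$, and the distinct points $f_n$ move leftwards along $L_e^+$ to a limit $\omega$. Their denominators tend to infinity, so $Q(\omega)=0$. Clearly $x\le x_\omega$.

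The point $\omega$ is irrational. Otherwise $Q$ would factor into two rational linear forms on the plane $\langle e,\cdot\rangle=0$. These forms would be independent, because $Q(e^+)<0<Q(f_n)$. The plane would then contain only finitely many integer vectors with $Q\in\{1,T\}$, a contradiction. Hence $x<x_\omega$.

Along $L_e^+$, the function $Q$ is a polynomial of degree at most two in the slope. It is negative at $x_e$, zero at $x_\omega$, and positive at $x_{f_n}>x_\omega$. It is therefore negative at $x$.

*The test is never met prematurely.* Suppose that it is met at a pair $(e,f)$, say with $x<x_g$. A later child on $L_e^+$ cannot have slope $x$, since children have $Q>0$. It cannot have slope less than $x$ either, since $Q$ would then change sign three times along the line. So $e$ is kept forever, and $x$ is not exceptional.

The algorithm thus reaches every exceptional slope at Step 1 or 2. For $x$ neither exceptional nor central, we have shown that

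$$h(x)=\max_nh_n,\qquad Q(x,h(x))<0.\tag{B.7}$$

By (B.6), the successive children on $L_e^+$ have slopes bounded away from $x_e$. Hence $h=L_e^+$ just to the right of $x_e$, and similarly $h=L_e^-$ just to its left.

*Bounds.* Each $(x,h_n)$ lies above the segment $[e_n,f_n]$, and exceptional points lie in $\mathcal D$. So $h(x)\ge x/T$. Substituting $y_e\ge x_e/T$ into (4) gives, for $x\in[1,T-1]$,

$$L_e^+(x)\le\frac1{T-x_e}\le\frac{x_e}{T-1},\qquad L_e^-(x)\le\frac{x-1+1/x_e}{T-1}\le\frac x{T-1}.$$

The line $L_e^+$ is used only for $x\ge x_e$, so the upper bounds follow. ∎

### Appendix C: Proof of Theorem 1

In a semistable tuple of finite slope, the images of the $X_t$ span $\mathcal W$. If the slope is also positive, the point of the tuple therefore lies in $\mathcal D$.

Call a rational point $c=(x,y)\in\mathcal D$ *feasible* if some semistable tuple has slope $x$ and level at most $y$. The direct sum of the $T$ cyclic relabelings of such a tuple has equal ranks. By taking copies and using openness, a general tuple of dimension $Nc$ is then semistable for all sufficiently divisible $N$. The vanishing of homomorphisms and (F2) give

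$$\langle c,c'\rangle\le0\qquad\text{for feasible }c,c'\text{ with }x<x'.\tag{C.1}$$

**Lemma 2.** *Let $d=(p,q,l)$ with $p\ge q\ge l\ge1$, and suppose that a general tuple of dimension $d$ is not semistable. Then $d=d_1+\dots+d_m$ with $m\ge2$, where the $d_i=(p_i,q_i,l_i)$ are dimensions of semistable tuples with slopes $x_1<\dots<x_m$, and*

$$\langle d_i,d_j\rangle=0\qquad(i<j).\tag{C.2}$$

*If the point of $d$ lies on or vertically above a segment joining feasible points $e,f$ with $x_e\le x_f$, then $x_e\le x_1$ and $x_m\le x_f$.*

*Proof.* Let $(\mathcal V^i,\mathcal W^i)$ be the Harder–Narasimhan filtration. Let $l_i$ be the rank of $X_t$ on its $i$th quotient, and put

$$\tilde l_i=\dim(\operatorname{im}X_t\cap\mathcal W^i)-\dim(\operatorname{im}X_t\cap\mathcal W^{i-1}),\qquad\tilde d_i=(p_i,q_i,\tilde l_i).$$

These numerical data partition the tuples into finitely many constructible sets, exactly one of which is dense. That set is invariant under permutations of $t$. Hence the data are constant on general tuples and do not depend on $t$.

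We have $l_i\le\tilde l_i\le p_i$, $\tilde l_m=l_m$ and $\sum_i\tilde d_i=d$. By (2), (F2) and the vanishing of homomorphisms,

$$\langle\tilde d_i,\tilde d_j\rangle\le\langle d_i,d_j\rangle\le0\qquad(i<j).$$

On the other hand, $\tilde d_1+\dots+\tilde d_k\hookrightarrow d$, so (F3) gives $\sum_{i\le k<j}\langle\tilde d_i,\tilde d_j\rangle\ge0$ for each $k<m$. All the displayed inequalities are therefore equalities.

Since $x_m>p/q\ge1$, we have $p_m>l_m$. Equality for the indices $(i,m)$ now forces $\tilde l_i=l_i$. This proves the first assertion.

For the second, take $N$ sufficiently divisible. There is an $Np\times Nq$ tuple with ranks at most $Nl$ that is a direct sum of semistable tuples of slopes $x_e$ and $x_f$. Its nonzero subtuples have slope at least $x_e$, and its nonzero quotients have slope at most $x_f$. It arises from a representation of dimension $Nd$. By (F3), that representation has a subrepresentation of dimension $Nd_1$ and a quotient of dimension $Nd_m$. ∎

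Taking $e=f$ shows that a general tuple of dimension $d$ is semistable whenever the point of $d$ is feasible. For $1\le x\le T-1$, it thus remains to prove that

$$(x,y)\in\mathcal D\text{ is feasible}\iff y\ge h(x).\tag{C.3}$$

Below, $c_i=(x_i,y_i)$ denotes the point of $d_i$.

**Lemma 3.** *The seeds, and the rational points $(x,x/T)$ with $x$ central, are feasible.*

*Proof.* The point $(1,1/T)$ is realized by the scalar tuple $(1,0,\dots,0)$. The point $(T,1)$ is realized by $T$ independent columns of length $T$.

Let $d=(Tl,q,l)$ have one of the remaining slopes $x$, and suppose that a general tuple of dimension $d$ is not semistable. Its images span $\mathcal W$, so $x_m<\infty$. Hence $p_i\le Tl_i$ for every $i$, and summing shows that equality holds throughout. By (5) and (C.2),

$$x_1<x<x_m=\varphi(x_1).$$

There are three cases.

- Suppose that $x$ is central. Since $\varphi(x_1)>x_1$ and $x_1<x_+$, we have $x_1<x_-$. Then $\varphi(x_1)<x_-\le x$, a contradiction.
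- Suppose that $x=\varphi^n(1)$ with $n\ge1$. The preceding seed $e$ is feasible by induction, and $x_e<x_1<\varphi(x_e)$. By (5), $\langle e,c_1\rangle>0$, contrary to (C.1).
- Suppose that $x=\varphi^{-n}(T-1)$. The base-line point $f$ of slope $\varphi(x)$ is feasible by induction, starting from $(T,1)$. Here $x<x_m<x_f$, so $\langle c_m,f\rangle>0$ by (5), contrary to (C.1). ∎

**Lemma 4.** *Let $(e,f)$ be a pair in which each point is the lowest feasible point of its slope. Suppose that $d$ is as in Lemma 2, and that its point $c$ satisfies $x_e<x<x_f$, $\langle e,c\rangle\le0$ and $\langle c,f\rangle\le0$. Then $x_e<x_1$ and $x_m<x_f$.*

*Proof.* The point $c$ lies above $[e,f]$, so Lemma 2 gives the weak inequalities.

If $x_1=x_e$, then $y_1\ge y_e$, and monotonicity and (C.1) give

$$0=\langle c_1,c_m\rangle\le\langle e,c_m\rangle\le0.$$

Since $y_m\le1<x_m$, this forces $c_1=e$. But then $\langle d_1,d\rangle=Q(d_1)>0$, contrary to $\langle e,c\rangle\le0$.

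If $x_m=x_f$, then similarly $0=\langle c_1,c_m\rangle\le\langle c_1,f\rangle\le0$. We have $y_1<1$, since otherwise (3) would give $\langle c_1,c_m\rangle=1-x_m(T-x_1)<0$. Hence $c_m=f$, and $\langle d,d_m\rangle=Q(d_m)>0$, contrary to $\langle c,f\rangle\le0$. ∎

**Proof of Theorem 1.** We first show that each exceptional point is the lowest feasible point of its slope. For seeds, this follows from Lemma 3. Let $g$ be the child of a pair $(e,f)$ for which it is known. By (C.1), no point below $g$ is feasible.

Suppose that $g$ is not feasible, and apply Lemmas 2 and 4 to an integer multiple $d$ of $g$. By (C.1), $\langle e,d_i\rangle\le0$ and $\langle d_i,f\rangle\le0$ for every $i$. Both families sum to zero, so all their terms vanish. Every $d_i$ is then proportional to $g$, which contradicts $x_1<x_m$.

This proves (C.3) at exceptional slopes, and Lemma 3 proves it at central slopes.

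At any other slope, (C.1) and (B.7) show that a feasible point has $y\ge h(x)$. In particular, every feasible point of such a slope has $Q<0$.

Conversely, let $y\ge h(x)$ at such a slope, and suppose that $(x,y)$ is not feasible. Lemma 4 applies to every pair $(e_n,f_n)$, so $x_1$ and $x_m$ lie strictly inside all the intervals $(x_{e_n},x_{f_n})$. No exceptional slope does so, because it is an endpoint from its own generation onwards. No central slope does so either. Thus $Q(c_1)<0$ and $Q(c_m)<0$. By (B.4), $\langle c_1,c_m\rangle<0$, contrary to (C.2). This proves (C.3), and (F1) gives the theorem for $x\le T-1$.

Finally, let $x>T-1$ and $l<q$. A nonzero $v\in\ker X_1$, together with the span of $X_2v,\dots,X_Tv$, forms a subtuple of slope at most $T-1$. The data are therefore not semistable. ∎

### Appendix D: Proofs of Theorem 2 and Corollary 1

Let $d=(p,q,l)$ have the point $c=(x,y)$, with $y\ge h(x)$. A general tuple of dimension $d$ is semistable. By (C.3), every semistable tuple of slope $x$ has level at least $h(x)$.

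*Step 1: stability in parts 1 and 2(a).* Suppose that a general tuple is not stable. Then $a\hookrightarrow d$, where $a$ is the dimension of a proper nonzero subtuple of slope $x$. Put $b=d-a$.

The subtuple and its quotient are semistable, and the ranks of the quotient are at most the dimensions that $b$ assigns to the $\mathcal M_t$. Hence the levels $y'$ of $a$ and $y''$ of $b$ are at least $h(x)$. Both are at most $1$, because the maps into the $\mathcal M_t$ are onto. Also $y$ is a proper convex combination of $y'$ and $y''$.

The deviations of $a$ and $b$ from their averages are opposite. So (F3) and (A.1) give $0\le\langle a,b\rangle\le\langle\bar a,\bar b\rangle$. By (3), this implies

$$T(1-y')(x-y'')\ge\kappa,\qquad\kappa:=x(T-x)-1>0.\tag{D.1}$$

Suppose that $x$ is not exceptional. Then (D.1) implies $Q(x,h(x))\ge0$. By (B.7) and (5), $x$ must be $x_-$ or $x_+$. These are rational only for $T=4$, when $x=2$. In that case (D.1) forces $y'=y''=1/2$, which is the family in part 3.

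Suppose next that $x=x_e$ and $y\ge h^+(x)$. By (B.3), $\langle c,e\rangle\le\langle e,c\rangle\le0$. That is,

$$T(1-y_e)(x-y)\le\kappa,\qquad T(1-y)(x-y_e)\le\kappa.$$

Both factors on the left of (D.1) are positive. The first inequality therefore contradicts (D.1) if $y''>y$, or if $y'=y''=y>y_e$. The second contradicts it if $y'>y$. These cases are exhaustive.

A general tuple is thus stable, and parts 1 and 2(a) follow from (F1) and Lemma 1.

*Step 2: existence when $y=h(x)$ or $x=1$.* The summands $S_i$ in (F4) are semistable of slope $x$. If one is not stable, there is a proper nonzero $a\hookrightarrow s_i$ of slope $x$.

When $y=h(x)$, the levels of the $s_i$ are at least $h(x)$ and average to $h(x)$, so all equal $h(x)$. The same reasoning applies to $a$ and $s_i-a$. Whether $y=h(x)$ or $x=1$, equations (A.1) and (B.3) now give $\langle a,s_i\rangle=\langle s_i,a\rangle$. This contradicts (F4). Hence a general tuple is polystable, and an MLE exists.

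*Step 3: part 2(b).* Let $x=x_e>1$ and $y_e<y<h^+(x)$, so that $\langle e,c\rangle>0$. By Step 2, there is a polystable tuple $Y$ with point $e$, all of whose stable summands have level $y_e$. By (F2), it has a nonzero homomorphism to every tuple of dimension $d$.

Suppose that a general tuple of dimension $d$ is polystable. One of its stable summands, say $S_1$, is then isomorphic to a summand of $Y$ and has level $y_e$. Another, say $S_2$, has a larger level because $y>y_e$.

There are no nonzero homomorphisms between $S_1$ and $S_2$, and both Ext groups vanish by (F4). Thus $\langle s_1,s_2\rangle=\langle s_2,s_1\rangle=0$, contrary to (A.1) and (B.3). By constructibility, a general tuple is not polystable, and no MLE exists.

If $x=1$, then $h^+(1)=1/(T-1)$, so $q>(T-1)l$. There is a real $v\ne0$ annihilated by $X_2,\dots,X_T$, and $X_1v\ne0$ by semistability. These two vectors span a proper real subtuple of slope $1$. By Step 2 it is a direct summand over $\mathbb C$. Taking the real part of a projection onto it shows that it is a summand over $\mathbb R$. Lemma 1 gives non-uniqueness.

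*Step 4: part 2(c).* Here each $\bar s_i$ is a positive multiple of the exceptional point, so $Q(s_i)\ge1$ by (A.1). Since $S_i$ is stable, its endomorphisms are scalars. Hence (F2) gives $Q(s_i)=1$ and $\operatorname{Ext}(S_i,S_i)=0$.

By (F4), $\langle s_i,s_j\rangle\ge0$ for $i\ne j$. It follows that $Q(d)=1$ exactly when $m=1$. In that case the tuple is stable and the MLE is unique.

If $m\ge2$, the isomorphism class of each $S_i$ is open and so contains a real tuple. Real tuples that are isomorphic over $\mathbb C$ are isomorphic over $\mathbb R$. The data therefore split over $\mathbb R$, and Lemma 1 applies.

*Step 5: part 3.* Existence follows from Step 2. Almost surely $\mathcal W$ is the direct sum of the four images. Splittings of the data therefore correspond to splittings of $\mathbb R^{2l}$ that are compatible with the four kernels.

In a suitable real basis, the kernels are $\mathbb R^l\oplus0$, $0\oplus\mathbb R^l$, and the graphs of $I$ and of a matrix $M$. Almost surely $M$ has distinct eigenvalues. Compatible splittings correspond to decompositions of $\mathbb R^l$ into two nonzero $M$-invariant subspaces.

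There is no such decomposition for $l=1$, and there always is one for $l\ge3$. For $l=2$, there is one exactly when the eigenvalues of $M$ are real. Lemma 1 completes the proof. ∎

**Proof of Corollary 1.** If $T\ge p/l+1$, then $x/(T-1)\le y\le1$. This excludes the family in part 3, so Proposition 3 and Theorem 2 give a unique MLE. If $T<p/l$, the images of the $X_t$ do not span $\mathcal W$, and the data are not semistable.

The size $(T^2-1,T+1,T)$ has the seed slope $x=T-1>1$, where $h(x)=(T-1)/T$ and $h^+(x)=1$. Its level $T/(T+1)$ lies strictly between these values, so Theorem 1 and part 2(b) of Theorem 2 apply. ∎

## References

Améndola, C., K. Kohn, P. Reichenbach, and A. Seigal (2021). Invariant theory and scaling algorithms for maximum likelihood estimation. *SIAM J. Appl. Algebra Geom.* 5.

Bownik, M., K. Luoto, and E. Richmond (2015). A combinatorial characterization of tight fusion frames. *Pacific J. Math.* 275.

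Casazza, P. G., M. Fickus, D. G. Mixon, Y. Wang, and Z. Zhou (2011). Constructing tight fusion frames. *Appl. Comput. Harmon. Anal.* 30.

Derksen, H. and V. Makam (2021). Maximum likelihood estimation for matrix normal models via quiver representations. *SIAM J. Appl. Algebra Geom.* 5.

Derksen, H., V. Makam, and M. Walter (2022). Maximum likelihood estimation for tensor normal models via castling transforms. *Forum Math. Sigma* 10.

Drézet, J.-M. and J. Le Potier (1985). Fibrés stables et fibrés exceptionnels sur $\mathbb P_2$. *Ann. Sci. École Norm. Sup.* 18.

Drton, M., S. Kuriki, and P. Hoff (2021). Existence and uniqueness of the Kronecker covariance MLE. *Ann. Statist.* 49.

Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.* 64.

Gorodentsev, A. L. and A. N. Rudakov (1987). Exceptional vector bundles on projective spaces. *Duke Math. J.* 54.

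Kac, V. G. (1982). Infinite root systems, representations of graphs and invariant theory, II. *J. Algebra* 78.

King, A. D. (1994). Moduli of representations of finite dimensional algebras. *Quart. J. Math.* 45.

Reineke, M. (2003). The Harder–Narasimhan system in quantum groups and cohomology of quiver moduli. *Invent. Math.* 152.

Schofield, A. (1992). General representations of quivers. *Proc. London Math. Soc.* 65.

Soloveychik, I. and D. Trushin (2016). Gaussian and robust Kronecker product covariance estimation: existence and uniqueness. *J. Multivariate Anal.* 149.

Zhang, X., C. C. Liu, J. Guo, K. C. Yuen, and A. H. Welsh (2022). Modeling and learning on high-dimensional matrix-variate sequences. arXiv:2209.14846.
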